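# Axiomatisation and Rewriting Problems for Temporal Instance Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The axiomatisation problem for a class of database queries is to find laws that rewrite any query into any query it entails. We investigate this problem for queries of linear temporal logic LTL built with conjunction, 'next' and strict 'eventually' from an unbounded supply of atoms. Each such query has a homomorphic core, computable in polynomial time. From a graph and a number $k$, we construct two cores that are equivalent iff the graph has no vertex cover of size $k$, in which case they are the *only* two cores in their equivalence class. Thus, in every sound and complete system for rewriting cores, recognising a single step is coNP-hard, however long derivations are allowed to be. We also prove, without complexity assumptions, that no set of laws with boundedly many variables is complete and that, for non-strict 'eventually', no finite set of laws is. In contrast, finitely many laws become complete for the strict language once three inference rules are added.

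## 1 Introduction

The axiomatisation problem for a class $\mathcal Q$ of queries is to find a set of laws such that a containment $q\models q'$ holds iff $q$ can be turned into $q'$ by applying the laws to subqueries. Such laws explain why containments hold, and a rule-based optimiser needs them to reach every equivalent form of its input. For first-order conjunctive queries (CQs), homomorphisms provide the explanation, and equivalent CQs have the same core [Chandra and Merlin, 1977].

Here, we consider the class $\mathcal Q[\bigcirc\Diamond]$ of temporal instance queries built with $\land$, $\bigcirc$ (next) and $\Diamond$ (strictly later). In their study of extremal separators, Jung et al. [2024] characterise containment by homomorphism-like witnesses for two subclasses: queries without $\bigcirc$, and *path queries*
$$\rho_0\land \boldsymbol o_1(\rho_1\land\dots\land \boldsymbol o_n\rho_n)$$
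with $\boldsymbol o_i\in\{\bigcirc,\Diamond\}$ and conjunctions $\rho_i$ of atoms. They observe that their characterisation fails for the full class and identify containment as the obstacle to extending their results. The following example shows what can happen.

**Example 1.** Call a moment at which sensors $A$ and $B$ both fire a *fault*. The query
$$\Diamond(A\land\bigcirc(A\land B))\ \land\ \Diamond(B\land\bigcirc(A\land B))$$
says that each sensor fires just before some fault. It entails $\Diamond(A\land B\land\Diamond(A\land B))$, that is, two faults. Indeed, either the conjuncts refer to different faults, or they refer to the same one, and then the preceding moment is a fault too. Neither conjunct entails two faults on its own.

One might hope to repair the witness criterion by listing further patterns of this kind. Our aim is to determine whether any manageable list suffices.

In detail, we first extend witnesses to all of $\mathcal Q[\bigcirc\Diamond]$ and use them to define a polytime computable *core* of a query. Our main result (Theorem 7) turns an instance of Vertex Cover into two cores. They are equivalent iff there is no cover, and no third core is then equivalent to them. A derivation of one from the other has no intermediate stage to pass through. So, unless $\mathrm{NP}=\mathrm{coNP}$, no sound and complete system for rewriting cores has steps with polynomial-size, efficiently checkable certificates (Corollary 8). This holds whatever form the steps take. It is much stronger than hardness of containment: equivalence of CNFs is also coNP-hard, yet resolution provides easy steps that connect any two equivalent CNFs.

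Next, we give unconditional results. Every complete set of laws for $\mathcal Q[\bigcirc\Diamond]$ uses unboundedly many variables (Theorem 12). With the non-strict 'eventually' of standard LTL, no finite set of laws is complete either (Theorem 14). All of these lower bounds use signatures of unbounded size and concern derivations that stay inside the query language.

Finally, we show what rewriting lacks. Finitely many laws together with three inference rules, two of which are case distinctions, derive exactly the valid containments in $\mathcal Q[\bigcirc\Diamond]$ (Theorem 15).

### 1.1 Related Work

Jung et al. [2024] prove that containment is in P for path queries and for $\Diamond$-queries, and ask whether it is tractable for $\mathcal Q[\bigcirc\Diamond]$. Ryzhikov et al. [2026] improve the bound for path queries to logarithmic space and announce a separate paper on branching queries. Theorem 7 implies coNP-hardness of containment, but we claim no priority for this by-product. The decomposition of queries into branches is due to Fortin et al. [2023].

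Valid containments form a strictly positive modal logic; see [Kikot et al., 2019] for the general theory and [Beklemishev, 2018] for the connection with rewriting. With a single diamond, the strictly positive logic of linear orders is finitely axiomatisable and tractable [Svyatlovskiy, 2018]; see also [Kikot et al., 2018]. Full LTL has a finite Hilbert calculus [Gabbay et al., 1980], whose derivations use negation and disjunction. We are not aware of earlier results on axiomatising $\mathcal Q[\bigcirc\Diamond]$.

The classical model for our questions is the algebra of regular expressions. It has no finite equational basis [Redko, 1964; Conway, 1971], but it has finite calculi with inference rules [Salomaa, 1966; Kozen, 1994] and an explicit infinite basis [Krob, 1991]. Theorems 12 and 15 parallel the first two facts, while Corollary 8 is an obstacle to a useful analogue of the third. Axioms for fragments of XPath are given by ten Cate et al. [2010]. For tree patterns, homomorphisms do not characterise containment [Miklau and Suciu, 2004], and deleting redundant nodes does not suffice for minimisation [Czerwiński et al., 2018]. The latter two results exclude particular kinds of steps, whereas Corollary 8 covers all sound steps at once.

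## 2 Data and Queries in LTL

We work in the framework of [Jung et al., 2024]. A *data instance* $\mathcal D$ is a finite set of *facts* $A(\ell)$, where $A$ comes from an infinite supply of atoms and $\ell\in\mathbb N$ is a *timestamp*. We write $\mathcal D$ as a word $\delta_0\dots\delta_n$ with letters $\delta_\ell=\{A\mid A(\ell)\in\mathcal D\}$; all later positions are empty. The symbol $\prod$ denotes concatenation of words in any order.

*Queries* are built from atoms and $\top$ using $\land$, $\bigcirc$ and $\Diamond$. Apart from the usual clauses for $\top$ and $\land$, we have

- $\mathcal D,\ell\models A$ iff $A(\ell)\in\mathcal D$;
- $\mathcal D,\ell\models\bigcirc q$ iff $\mathcal D,\ell+1\models q$;
- $\mathcal D,\ell\models\Diamond q$ iff $\mathcal D,m\models q$ for some $m>\ell$.

Truth at $\ell$ is preserved by adding facts and does not depend on the facts before $\ell$. We write $\mathcal D\models q$ for $\mathcal D,0\models q$, and $q\models q'$ if $\mathcal D\models q$ always implies $\mathcal D\models q'$. Mutual containment is denoted by $\equiv$. Sets of atoms are identified with their conjunctions, $\sigma-A$ stands for $\sigma\setminus\{A\}$, and
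$$\langle\lambda_1\dots\lambda_n\rangle=\Diamond(\lambda_1\land\Diamond(\lambda_2\land\dots\land\Diamond\lambda_n)).$$

**Branches.** An occurrence of an atom $A$ in the scope of exactly $\ell$ temporal operators of $q$ *contributes* the fact $A(\ell)$. The *block* of an occurrence of $\Diamond$ consists of the facts contributed by those atoms for which it is the innermost enclosing $\Diamond$. The atoms outside every $\Diamond$ give the *root block*. The blocks form a tree, whose root-to-leaf paths are the *branches* of $q$.

Thus, a branch is a sequence $r=(\gamma_0,\dots,\gamma_m)$ of finite sets of facts such that
$$\text{all timestamps in }\gamma_j\text{ are at least }j.\tag{1}$$
Conversely, any such sequence is the only branch of the query
$$\beta_0\land\Diamond(\beta_1\land\dots\land\Diamond\beta_m),\qquad \beta_j=\bigwedge\nolimits_{A(\ell)\in\gamma_j}\bigcirc^{\ell-j}A,\tag{2}$$
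with which we identify it. Branches are more general than path queries because their blocks can overlap in time.

Let $\gamma+x=\{A(\ell+x)\mid A(\ell)\in\gamma\}$. A *match* of $r$ in $\mathcal D$ is a sequence of *shifts* $0=x_0\le x_1\le\dots\le x_m$ with $\gamma_j+x_j\subseteq\mathcal D$ for all $j$.

**Lemma 2** (cf. [Fortin et al., 2023]). *$\mathcal D\models q$ iff every branch of $q$ has a match in $\mathcal D$.*

*Proof.* By the semantics, $\mathcal D\models q$ iff all blocks can be shifted into $\mathcal D$ so that the root has shift $0$ and the shifts do not decrease down the tree. If every branch has a match, we obtain such shifts by going down the tree and always choosing the least possible one. ∎

## 3 Query Containment and Cores

A *witness* for a branch $r=(\gamma_0,\dots,\gamma_m)$ *in* a branch $r'=(\gamma'_0,\dots,\gamma'_n)$ is a pair of non-decreasing functions $h\colon[0,m]\to[0,n]$ and $c\colon[0,m]\to\mathbb N$ such that
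$$h(0)=c(0)=0\quad\text{and}\quad\gamma_j+c(j)\subseteq\gamma'_{h(j)}\ \text{ for all }j.$$
In this case, we write $r'\preceq r$. A match $(x_i)$ of $r'$ then gives the match $(x_{h(j)}+c(j))$ of $r$, so $r'\models r$. Witnesses compose.

For queries, $q\preceq q'$ means that every branch of $q'$ has a witness in some branch of $q$. This is a preorder, and it implies $q\models q'$ by Lemma 2. We write $q\approx q'$ if $q\preceq q'\preceq q$. Deleting an empty non-root block from a branch preserves $\approx$.

The *core* of $q$ is obtained as follows. From each branch, delete non-root blocks as long as this preserves $\approx$ for that branch. Then discard, one at a time, branches that have a witness in another branch. We regard the remaining set of branches as their conjunction. The next theorem is proved in the appendix.

**Theorem 3.** *The core of a query is uniquely determined and computable in polytime. Two queries $q,q'$ have the same core iff $q\approx q'$.*

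For path queries and for $\Diamond$-queries, $\models$ coincides with $\preceq$ by [Jung et al., 2024, Lemmas 3 and 4]. To deal with the full class, we need two lemmas comparing $\Diamond$-paths with arbitrary branches. The first extends the weakening frontiers of [Jung et al., 2024].

**Lemma 4.** *Let $\lambda=\langle\lambda_1\dots\lambda_n\rangle$ with all $\lambda_i\neq\emptyset$, and let $r$ be a branch without empty non-root blocks such that $\lambda\preceq r$. Then either $r=\lambda$, or $\lambda'\preceq r$ for some $\lambda'$ obtained by deleting one atom from one $\lambda_i$.*

*Proof.* Take a witness $(h,c)$ for $r=(\gamma_0,\dots,\gamma_m)$ in $\lambda$. If it does not use some fact of $\lambda$, delete that fact. Otherwise, $h$ maps $[1,m]$ onto $[1,n]$, so $h(j)\le j$. For $j\ge1$, every timestamp in $\gamma_j$ equals $h(j)-c(j)$ and is at least $j$ by (1). Hence $h(j)=j$ and $c(j)=0$. As all facts of $\lambda$ are used, $r=\lambda$. ∎

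Call a branch $r=(\gamma_0,\dots,\gamma_m)$ with $m\ge1$ *thin* if $\gamma_0=\emptyset$ and each other $\gamma_j$ consists of a nonempty set $\rho_j$ of atoms with a single timestamp $t_j$. Put $t_0=0$ and $d_j=\max(t_j-t_{j-1},0)$; note that $d_1\ge1$. For a finite set $\tau$ of atoms including those of $r$ and a number $n\geq 1$, define
$$\mathcal M_r=\tau^{d_1}W_1\,\tau^{d_2}W_2\cdots\tau^{d_m}W_m .$$
Here $W_j$ is the concatenation of all words of length $n$ over the alphabet $\{\delta\subseteq\tau\mid\rho_j\not\subseteq\delta\}$, followed by $N=\max_i t_i$ empty letters. This adapts the familiar description of the words avoiding a subsequence.

**Lemma 5.** *If $r$ is thin, then $\mathcal M_r\not\models r$. Moreover, for every $\lambda=\langle\lambda_1\dots\lambda_n\rangle$ with $\lambda_i\subseteq\tau$, we have $\lambda\preceq r$ or $\mathcal M_r\models\lambda$.*

*Proof.* Let $e_0=0$ and let $e_j$ be the first position after $W_j$. Suppose $(x_j)$ is a match of $r$ and put $y_j=t_j+x_j$, so that $y_j\ge y_{j-1}+t_j-t_{j-1}$. We show by induction that $y_j\ge e_j$. If $t_j\ge t_{j-1}$, then $y_j\ge e_{j-1}+d_j$, which is the first position of $W_j$. Otherwise, $d_j=0$ and $y_j\ge e_{j-1}-N$, and the $N$ positions preceding $W_j$ are empty. As no letter of $W_j$ contains $\rho_j$, both cases give $y_j\ge e_j$. But all positions from $e_m$ on are empty, a contradiction.

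For the second claim, put $h(0)=0$ and let $h(j)$ be the least $i\in[h(j-1)+d_j,n]$ with $\rho_j\subseteq\lambda_i$. If all $h(j)$ are defined, then $h$ and $c(j)=h(j)-t_j$ form a witness for $r$ in $\lambda$.

Otherwise, let $l$ be the first index with $h(l)$ undefined and set $h(l)=n+1$. For each $j\in[1,l]$, consider the indices $i$ with $h(j-1)\le i<h(j)$. Send the first $d_j$ of them (or all, if there are fewer) to consecutive positions of the factor $\tau^{d_j}$. The others satisfy $\rho_j\not\subseteq\lambda_i$, so their letters occur in order in $W_j$. This places $\lambda_1,\dots,\lambda_n$ at increasing positions after $0$, and so $\mathcal M_r\models\lambda$. ∎

## 4 Laws and Rewriting Systems

A *law* $s\le t$ is a pair of queries with $s\models t$, whose atoms we call *variables*. A *step* by this law turns $C[s\theta]$ into $C[t\theta]$, where $\theta$ substitutes queries for variables and the *context* $C$ is a query with one hole. Steps are sound: the truth of $s\theta$ at some moment rests on finitely many facts of the form '$\theta(x)$ holds $i$ moments later', and these form an instance satisfying $s$, hence $t$.

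A set $\Lambda$ of laws is *complete* if, whenever $q\models q'$, a sequence of steps by laws in $\Lambda$ leads from $q$ to $q'$. This covers equational axiomatisations of $\equiv$: read each equation as two laws and add $x\land y\le y$.

More generally, a *rewriting system* is an arbitrary binary relation $\to$ on cores. It is *sound* if $q\to q'$ implies $q\models q'$. It is *complete* if there is a $\to$-path from any core to any equivalent one. Every complete set of laws induces a sound and complete system, which relates the cores of the two sides of each step.

Some normalisation, such as taking cores, is needed for the cost of a step to be meaningful. Without it, one could pad $q$ to $q\land\dots\land q$ until a brute-force containment test becomes polynomial in the length of the query.

**Example 6.** For comparison, consider CNFs without tautological or subsumed clauses. Relate a CNF, in both directions, to the result of adding a non-tautological resolvent and deleting subsumed clauses. These steps are recognisable in polytime and connect every CNF to its set of prime implicates [Quine, 1955]. So they connect any two equivalent CNFs, although equivalence is coNP-complete.

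## 5 Complexity

We show that nothing like Example 6 exists for $\mathcal Q[\bigcirc\Diamond]$ unless $\mathrm P=\mathrm{NP}$. Throughout this section, $G$ is a simple graph with at least one edge and a set $\sigma$ of at least three vertices, and $1\le k\le|\sigma|$. Deciding whether $G$ has a vertex cover of size $k$ is NP-complete [Karp, 1972].

**Theorem 7.** *Given $G$ and $k$, one can compute in polytime conjunctions $q^-$ and $q^+$ of path queries that have different cores, satisfy $q^+\models q^-$, and are such that*

*(a) $q^-\models q^+$ iff $G$ has no vertex cover of size $k$;*

*(b) every query in $\mathcal Q[\bigcirc\Diamond]$ equivalent to $q^+$ has the same core as $q^-$ or as $q^+$.*

**Corollary 8.** *For every sound and complete rewriting system for $\mathcal Q[\bigcirc\Diamond]$, deciding whether $q\to q'$, for given cores $q,q'$, is coNP-hard under polytime many-one reductions. In particular, this holds for the system induced by any complete set of laws.*

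*Proof.* Map $(G,k)$ to the pair of cores of $q^-$ and $q^+$. If there is a cover, they are not related, by soundness. If there is none, completeness gives a path from the first to the second. By soundness, every core on this path is equivalent to $q^+$, and so is one of the two. Hence the pair is itself a step. ∎

To prove Theorem 7, regard the vertices as atoms, take a fresh atom $Z$ and let $\tau=\sigma\cup\{Z\}$. Define
$$
\begin{aligned}
p&=\langle\sigma^{k+1}\rangle,\\
f_{i,A}&=\langle\tau^{i}\,(\tau-A)\,\tau^{k-i}\rangle &&\text{for }0\le i\le k,\ A\in\sigma,\\
v_e&=\Diamond\big((\sigma\setminus e)\land\bigcirc\sigma\big) &&\text{for each edge }e,
\end{aligned}
$$
and set
$$q^-=\bigwedge\nolimits_e v_e\land\bigwedge\nolimits_{i,A}f_{i,A},\qquad q^+=q^-\land p.$$
The branches of these queries are exactly their conjuncts. The $v_e$ encode the graph. The $f_{i,A}$ supply all proper weakenings of $p$ in advance, so that none of them can serve as an intermediate result. The atom $Z$ prevents the $f_{i,A}$ from being dropped.

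Call a position of a data instance *full* if it is at least $1$ and its letter contains $\sigma$. Thus, $p$ says that there are at least $k+1$ full positions. Note that two adjacent full positions make all $v_e$ true.

**Lemma 9.** *$q^-\models p$ iff $G$ has no vertex cover of size $k$.*

*Proof.* Let $\{A_1,\dots,A_k\}$ be a cover and $W=\prod_{A\in\sigma}(\tau-A)$. The instance
$$\emptyset\,W\,(\tau-A_1)\,\tau\,W\,(\tau-A_2)\,\tau\cdots W\,(\tau-A_k)\,\tau\,W$$
satisfies $q^-$ and has only $k$ full positions.

Conversely, let $\mathcal D\models q^-$ and $\mathcal D\not\models p$. Then $\mathcal D$ has exactly $k$ full positions, and each $f_{i,A}$ uses all of them for its letters $\tau$. For $0<i<k$, the query $f_{i,A}$ therefore puts a position between the $i$th and the $(i+1)$st of them, and $f_{0,A}$ shows that the first is at least $2$. So the position preceding the $i$th full one lacks some $A_i\in\sigma$. For each edge $e$, one of these preceding positions contains $\sigma\setminus e$, and so $A_i\in e$ for some $i$. ∎

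The central step is to show that witnesses account for all consequences of $q^+$.

**Lemma 10.** *If $r$ is a branch and $q^+\models r$, then $q^+\preceq r$.*

*Proof.* Delete the empty non-root blocks of $r=(\gamma_0,\dots,\gamma_m)$. As $\emptyset\tau^{k+1}\models q^+$, all atoms of $r$ are in $\tau$ and all its timestamps are at most $k+1$. With $O=\emptyset^{k+2}$, the instances
$$\mathcal D_1=\emptyset\tau\tau(O\tau)^{k-1},\qquad \mathcal D_2=(O\tau)^k\tau,\qquad \mathcal D_3=(O\tau)^{k+1}\prod\nolimits_e\big(O\,(\sigma\setminus e)\,\sigma\big)$$
satisfy $q^+$, and hence $r$. By $\mathcal D_2$, we have $\gamma_0=\emptyset$. The claim is trivial for $m=0$, so let $m\ge1$.

*Case 1: some $\gamma_j$ has two different timestamps.* They differ by at most $k$, so in each $\mathcal D_i$ this block is matched to two adjacent nonempty positions. In $\mathcal D_1$, these are positions $1$ and $2$. By (1), it follows that $j=1$ and that the timestamps of $\gamma_1$ are $1$ and $2$.

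In $\mathcal D_2$, the block $\gamma_1$ is matched to the last two positions. Since shifts do not decrease, all later timestamps are at most $2$. Using (1) again, we see that $r$ is, up to an empty last block, of the form
$$\Diamond(\alpha\land\bigcirc\beta\land\Diamond\beta')\tag{3}$$
with sets of atoms $\alpha,\beta\neq\emptyset$ and $\beta'$. The match in $\mathcal D_3$ gives $\alpha\subseteq\sigma\setminus e$, for some $e$, and $\beta,\beta'\subseteq\sigma$. Hence $v_e\preceq r$, with $c=0$.

*Case 2: $r$ is thin.* Suppose $r$ has no witness in $p$ or in any $f_{i,A}$. By Lemma 5 with $n=k+1$, the instance $\mathcal M_r$ satisfies $p$ and all $f_{i,A}$, but not $r$. So it refutes some $v_e$ and has no two adjacent full positions.

Therefore, $d_1\le2$ and $d_j\le1$ for $j\ge2$. Also, no $\rho_j$ contains $Z$, as otherwise $W_j$ would contain $\sigma\sigma$. Together with (1), this gives $t_j\le j+1\le t_{j+1}$ for $j<m$. So $h(j)=t_j$ and $c(j)=0$ form a witness for $r$ in $p$, a contradiction. ∎

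Next, we show that no equivalent query can do without a conjunct of $q^-$.

**Lemma 11.** *If $u\equiv q^+$, then $u\preceq q^-$.*

*Proof.* For each conjunct $g$ of $q^-$, we give an instance $\mathcal D_g$ that

1. refutes $g$,
2. satisfies all other conjuncts of $q^+$, and
3. satisfies every branch $r$ with $g\preceq r$ and $r\not\preceq g$.

This suffices. By 1, some branch $r$ of $u$ fails in $\mathcal D_g$. By Lemma 10, $r$ has a witness in a conjunct of $q^+$, which must be $g$ by 2. Then $r\preceq g$ by 3.

For $g=f_{i,A}$, take $\mathcal D_g=\mathcal M_g$ with $n=k+1$. It refutes $g$, and it satisfies all $v_e$ because $W_1$ contains $\sigma\sigma$. A witness for $g$ in some $\langle\lambda_1\dots\lambda_{k+1}\rangle$ must have $c=0$, and so requires letterwise inclusion. This inclusion fails for $p$, for the other $f_{i',A'}$, and for every path obtained from $g$ by deleting an atom. By Lemma 5, all of these paths are true in $\mathcal M_g$. This gives 2 and, by Lemma 4, also 3.

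For $g=v_e$, put $\rho=\sigma\setminus e$, so that $\emptyset\ne\rho\subsetneq\sigma$. Take
$$\mathcal D_g=\Big(\prod\nolimits_{(\alpha,\beta)}\emptyset\,\alpha\,\beta\Big)(\emptyset\tau)^{k+1},$$
where $(\alpha,\beta)$ ranges over the pairs $\alpha\subsetneq\sigma$, $\beta\subseteq\sigma$ such that $\rho\not\subseteq\alpha$ or $\beta\ne\sigma$. No full position is immediately preceded by a letter containing $\rho$, which gives 1. Condition 2 holds because of the letters $\tau$ and the pairs $(\sigma\setminus e',\sigma)$ for $e'\ne e$.

If $v_e\preceq r$, then $r$ has an empty root block, atoms in $\sigma$ and timestamps at most $2$. So it has the form (3) up to empty blocks, with $\alpha,\beta,\beta'$ possibly empty. If $\alpha$ or $\beta$ is empty, $r$ can be matched on the letters $\tau$. Otherwise $\alpha\subseteq\rho$. Then either $(\alpha,\beta)=(\rho,\sigma)$ and $r\preceq v_e$, or the pair $(\alpha,\beta)$ occurs in the product and $\mathcal D_g\models r$. This gives 3. ∎

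*Proof of Theorem 7.* Each conjunct of $q^-$ has a model with at most $k$ full positions. So $q^-\not\preceq p$, and the two cores differ. Point (a) is Lemma 9.

For (b), let $u\equiv q^+$. Then $q^+\preceq u\preceq q^-$ by Lemmas 10 and 11. If $u\preceq p$, then $u\approx q^+$. Otherwise, by Lemma 4, every branch of $u$ with a witness in $p$ has one in some $\langle\sigma^i(\sigma-A)\sigma^{k-i}\rangle$, and so in $f_{i,A}$. Then $u\approx q^-$. It remains to apply Theorem 3. ∎

## 6 Axiomatisability

We now turn to a restriction on the shape of laws. The next theorem shows that Example 1 with many sensors cannot be reduced to laws with few variables.

**Theorem 12.** *Let $\sigma$ be a set of $n\ge2$ atoms. The containment*
$$q_n=\bigwedge\nolimits_{A\in\sigma}\Diamond(A\land\bigcirc\sigma)\ \models\ \langle\sigma\sigma\rangle$$
*holds, and each of its derivations uses a law with at least $n/3-1$ variables. Hence no set of laws with boundedly many variables is complete for $\mathcal Q[\bigcirc\Diamond]$.*

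The difficulty is that contexts and substituted queries can be arbitrarily large. The following lemma, proved in the appendix, shows that only one branch of each is needed to produce a given new branch.

**Lemma 13.** *Let $s\le t$ be a law, $u=C[s\theta]$, and $r$ a branch of $C[t\theta]$ with $u\not\preceq r$. Then there are $C'$ and $\theta'$ such that $C'$ and all $\theta'(x)$ have one branch each, and the query $w=C'[s\theta']$ has at most $|s|$ branches and satisfies $u\preceq w\models r$.*

*Proof of Theorem 12.* Put $p=\langle\sigma\sigma\rangle$. If the conjuncts of $q_n$ all use the same full position, the preceding position is full as well. So $q_n\models p$. No single conjunct entails $p$, so $q_n\not\preceq p$.

In a derivation of $p$ from $q_n$, take the first step whose result has a branch $r\preceq p$. Let it use a law $s\le t$ with $v$ variables. Lemma 13 gives $w=C'[s\theta']$ with
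$$q_n\models w\models p\quad\text{and}\quad w\not\preceq p.$$
The instances $\emptyset\sigma\sigma$ and $\emptyset^3\sigma\sigma$ satisfy $w$. So $w$ has atoms in $\sigma$, timestamps at most $2$ and an empty root block. By (1), each of its branches has the form (3) up to empty blocks at the end. If $\alpha,\beta\ne\emptyset$ in such a branch, then $|\alpha|=1$ because $\prod_{A\in\sigma}(\emptyset\{A\}\sigma)\models q_n$.

Call the set of atoms with a given timestamp in a given block a *cell*. Each branch of $w$ has at most three nonempty cells. So the same holds for $C'$ and for every $\theta'(x)$ with $x$ in $s$, as each of them lies along one branch of $w$. Every cell of $w$ is a union of some of these at most $3(v+1)$ sets.

Suppose $n>3(v+1)$. Then there is $B\in\sigma$ such that $\{B\}$ is not a cell of $w$. Let
$$\mathcal D=\emptyset\,W\,(\sigma-B)\,\sigma\,W,\qquad W=\prod\nolimits_{A\in\sigma}(\sigma-A),$$
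and consider a branch (3) of $w$. If $\beta\ne\emptyset$, then $\alpha\subseteq\sigma-B$, and the branch has a match on the factor $(\sigma-B)\sigma$. If $\beta=\emptyset$, the branch is $\langle\alpha\beta'\rangle$. As $w\not\preceq p$, one of $\alpha,\beta'$ is a proper subset of $\sigma$. We match that one in a copy of $W$ and the other one on $\sigma$.

Thus $\mathcal D\models w$. But $\mathcal D$ has only one full position, contrary to $w\models p$. ∎

This proof relies on (1), and so on the strictness of $\Diamond$. Let $\Diamond_r$ be the operator 'now or later', and let $\mathcal Q[\bigcirc\Diamond_r]$ be the corresponding class of queries. It is more expressive, as $\Diamond q\equiv\bigcirc\Diamond_r q$, and so offers more intermediate queries. Using a different family of containments, we prove in the appendix that finitely many laws still do not suffice.

**Theorem 14.** *No finite set of laws is complete for $\mathcal Q[\bigcirc\Diamond_r]$.*

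## 7 A Finite Calculus

A rewriting of $q$ only passes through consequences of $q$. A case distinction can instead pass to queries stronger than $q$, and this makes a finite calculus possible. Take the laws

- **(L1)** $x\land y\le x$, $\ x\land y\le y$, $\ x\le x\land x$, $\ x\le\top$;
- **(L2)** $\top\le\bigcirc\top$, $\ \bigcirc x\land\bigcirc y\le\bigcirc(x\land y)$, $\ \bigcirc\Diamond x\le\Diamond\bigcirc x$, $\ \Diamond\bigcirc x\le\bigcirc\Diamond x$;
- **(L3)** $\bigcirc x\le\Diamond x$, $\ \bigcirc\Diamond x\le\Diamond x$;
- **(L4)** $\Diamond(x\land\Diamond y)\land\Diamond(x\land\Diamond z)\le\Diamond(x\land\Diamond y\land\Diamond z)$

and the inference rules
$$\frac{x\land\bigcirc y\le z\qquad x\land\Diamond\bigcirc y\le z}{x\land\Diamond y\le z}\tag{R1}$$
$$\frac{w\land\Diamond(x\land y)\le z\qquad w\land\Diamond(x\land\Diamond y)\le z\qquad w\land\Diamond(y\land\Diamond x)\le z}{w\land\Diamond x\land\Diamond y\le z}\tag{R2}$$
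$$\frac{\bigcirc x\le\Diamond z}{\Diamond x\le\Diamond z}\tag{R3}$$
Let $\vdash$ be the least reflexive and transitive relation on queries that contains all instances of (L1)–(L4), is preserved by contexts, and is closed under all instances of (R1)–(R3).

**Theorem 15.** *For all $q,q'\in\mathcal Q[\bigcirc\Diamond]$, we have $q\models q'$ iff $q\vdash q'$.*

*Proof.* $(\Leftarrow)$ A containment holds at time $0$ in all instances iff it holds at all times in all instances. The laws are valid; for (L4), take the earlier of the two moments at which $x$ holds. Rule (R1) distinguishes whether $y$ holds at the next moment or later, and (R2) lists the possible orders of two moments. For (R3), suppose $x$ holds at $m>\ell$. Then $\bigcirc x$ holds at $m-1\ge\ell$. So $\Diamond z$ holds at $m-1$, and hence at $\ell$.

$(\Rightarrow)$ By (L1), $\land$ is a greatest lower bound for $\vdash$. Using (L1) and (L2), we can push every $\bigcirc$ down to the atoms without changing the number of $\Diamond$s. By repeated use of (L4), each query is then interderivable with the conjunction of its branches. Also, (L3) gives $\bigcirc^ix\vdash\Diamond x$ for all $i\ge1$.

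We proceed by induction on the number of $\Diamond$s in $q$, for all $q'$ simultaneously. We may assume that $q'$ has the form (2) and that
$$q=\beta\land\Diamond y_1\land\dots\land\Diamond y_n,$$
where $\beta$ is $\Diamond$-free. Let $\mathcal D_0$ be the root block of $q$, regarded as an instance. Adding the other blocks of $q$ to $\mathcal D_0$ with a large common shift gives a model of $q$, and hence of $q'$. So $\mathcal D_0\models\beta_0$.

Take the largest $j\le m$ for which there are $0=s_0<\dots<s_j$ with $\mathcal D_0,s_i\models\beta_i$ for all $i\le j$. Then $\beta\vdash\bigcirc^{s_i}\beta_i$, and (L1)–(L3) give, for every query $z$,
$$\beta\land\bigcirc^{s_j}z\ \vdash\ \beta_0\land\Diamond(\beta_1\land\dots\land\Diamond(\beta_j\land z)).\tag{4}$$
If $j=m$, we take $z=\top$ and are done. This covers the case $n=0$, in which $\mathcal D_0\models q$.

So let $j<m$ and $n\ge1$, and put $r=\beta_{j+1}\land\Diamond(\dots\land\Diamond\beta_m)$. Choose $L\ge s_j$ bounding the timestamps in $\mathcal D_0$, let $N=L+|q'|$, and set
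$$u=\Diamond\bigcirc^Ny_1\land\dots\land\Diamond\bigcirc^Ny_n.$$

*Claim 1: $u\models\Diamond\bigcirc^{s_j}r$.* Let $\mathcal D\models u$. We may assume that $\mathcal D$ has no facts at times up to $N$. As $\mathcal D\cup\mathcal D_0\models q$, the $\beta_i$ hold in $\mathcal D\cup\mathcal D_0$ at some times $0=s'_0<\dots<s'_m$. If $s'_{j+1}\le L$, then $\beta_0,\dots,\beta_{j+1}$ only use facts from $\mathcal D_0$, contrary to the choice of $j$. So $s'_{j+1}>L\ge s_j$, and $r$ holds at $s'_{j+1}$ in $\mathcal D$ alone.

*Claim 2: $u\vdash\Diamond\bigcirc^{s_j}r$.* Read (R2) from conclusion to premises. It replaces a conjunction of at least two $\Diamond$-formulas on the left by three shorter conjunctions of $\Diamond$-formulas. Each of these entails the original conjunction and has no more $\Diamond$s in total. Repeating this, we reduce the claim to containments $\Diamond x\le\Diamond\bigcirc^{s_j}r$, which are valid by Claim 1. Rule (R3) reduces each of them to $\bigcirc x\le\Diamond\bigcirc^{s_j}r$. This is valid and has fewer $\Diamond$s on the left than $q$, so it is derivable by the induction hypothesis.

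Claim 2, (L2) and (4) with $z=\Diamond r$ give $\beta\land u\vdash q'$. Finally, we remove the added $\bigcirc$s from $u$ one at a time, using the instances
$$\frac{x\land\bigcirc^{e+1}y_i\le q'\qquad x\land\Diamond\bigcirc^{e+1}y_i\le q'}{x\land\Diamond\bigcirc^{e}y_i\le q'}$$
of (R1), where $x$ collects the other current conjuncts. The second premise has already been derived. The left side of the first one entails $q$ and has fewer $\Diamond$s, so the induction hypothesis applies. After $nN$ applications, we obtain $q\vdash q'$. ∎

## 8 Conclusions

We have shown that containment of $\bigcirc\Diamond$-queries has a finite calculus with case distinctions, but no complete set of laws with boundedly many variables. Any sound and complete system for rewriting cores must decide a coNP-hard problem within a single step. Unless $\mathrm{NP}=\mathrm{coNP}$, the witness criteria for path queries and $\Diamond$-queries therefore cannot be completed by any efficiently verifiable stock of transformations of cores.

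Several questions remain open. We do not know whether Corollary 8 holds over a fixed signature. Its proof uses the strictness of $\Diamond$, and for $\mathcal Q[\bigcirc\Diamond_r]$ we have only proved Theorem 14. It would also be interesting to know whether conjunctive queries with 'until' have a finite calculus, and whether Theorem 7 has an analogue for tree patterns.

# Appendix: Proofs

## A Proofs for Section 3

**Theorem 3.** *The core of a query is uniquely determined and computable in polytime. Two queries $q,q'$ have the same core iff $q\approx q'$.*

*Proof.* In a witness for $r$ in $r'$, an empty block can repeat the values of $h$ and $c$ of its predecessor. So $c$ can be bounded by the largest timestamp in $r'$ (or by $0$ if there is none). The existence of a witness is then a reachability problem over polynomially many triples $(j,h(j),c(j))$. As a query $q$ has at most $|q|$ branches, the core is computed in polytime, and it is $\approx$-equivalent to $q$.

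Call a branch *reduced* if deleting a non-root block never preserves $\approx$. We show that reduced branches $r\approx r'$ are equal. Compose witnesses in the two directions to get a witness $(h,c)$ for $r$ in itself. If $h$ missed some index, the corresponding block could be deleted. So $h$ is surjective and non-decreasing, hence the identity. The non-root blocks are finite and nonempty, so $c=0$. The same holds for $r'$. Thus both original witnesses are identities with zero shifts, and $r=r'$.

It follows that the core consists of the unique reduced forms of the $\preceq$-minimal branches of the query. This set is the same for $\approx$-equivalent queries. ∎

## B Proofs for Section 6

**Lemma 13.** *Let $s\le t$ be a law, $u=C[s\theta]$, and $r$ a branch of $C[t\theta]$ with $u\not\preceq r$. Then there are $C'$ and $\theta'$ such that $C'$ and all $\theta'(x)$ have one branch each, and the query $w=C'[s\theta']$ has at most $|s|$ branches and satisfies $u\preceq w\models r$.*

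*Proof.* The root block of $t\theta$ is contained in that of $s\theta$. Indeed, the latter, together with the other blocks of $s\theta$ under a large common shift, forms a model of $s\theta$ and so of $t\theta$.

The branch $r$ is given by a maximal chain of nested occurrences of $\Diamond$ in $C[t\theta]$. If all of them were in $C$, the blocks of the same chain in $u$ would contain those of $r$, giving $u\preceq r$. So the chain passes through all $\Diamond$s enclosing the hole and continues in $t\theta$. There it runs through some $\Diamond$s of $t$ and then enters at most one copy of one query $\theta(x_0)$.

Replace the following subqueries starting with $\Diamond$ by $\top$:

- in $C$, those that do not contain the hole;
- in $\theta(x_0)$, those whose leading $\Diamond$ is not on the chain in that copy;
- in every other $\theta(x)$, all of them.

The resulting $C'$ and $\theta'(x)$ have one branch each. The blocks along the chain are unchanged, so $w\models C'[t\theta']\models r$. Each branch of $w$ is an initial part of a branch of $u$, so $u\preceq w$.

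Finally, if $s\theta'$ has no $\Diamond$, then $w$ has one branch. Otherwise, each branch of $w$ ends at a $\Diamond$ of $s$ or at the innermost $\Diamond$ of a copy of $\theta'(x_0)$. So there are at most $|s|$ branches. ∎

**Theorem 14.** *No finite set of laws is complete for $\mathcal Q[\bigcirc\Diamond_r]$.*

*Proof.* Define blocks and branches as before, except that timestamps count only the enclosing $\bigcirc$s and condition (1) is dropped. Matches and witnesses are unchanged, and Lemmas 2 and 13 hold with the same proofs.

Let $n\ge3$, $d=n-1$, $\sigma=\{A_1,\dots,A_n\}$ and $\tau=\sigma\cup\{Z\}$. Put
$$p=\Diamond_r\big(\bigcirc^d\sigma\land\Diamond_r(A_1\land\Diamond_r(A_2\land\dots\land\Diamond_r(A_n\land\Diamond_rZ)))\big).$$
Let $p_i$ result from $p$ by deleting the block $\{A_i(0)\}$, and let $q=\bigwedge_ip_i$. Clearly, $p\models q$.

To see that $q\models p$, let $\mathcal D\models q$. Let $x_0$ be the least shift at which $\bigcirc^d\sigma$ holds, and let $x_i\ge x_{i-1}$ be the least position containing $A_i$. These positions exist and are at most $x_0+d$. As $d<n$, we have $x_i=x_{i-1}$ for some $i$. The least match of $p_i$ therefore uses the same shifts for the blocks before $Z$. So $Z$ occurs at or after $x_n$, and $\mathcal D\models p$.

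On the other hand, $q\not\preceq p$, because $(\tau-A_i)\,\emptyset^{d-1}\sigma$ satisfies $p_i$ but not $p$. In a derivation of $p$ from $q$, take the first step whose result has a branch $r\preceq p$, and let it use a law $s\le t$. Lemma 13 gives a query $w\equiv p$ with at most $|s|$ branches and $w\not\preceq p$. We show that $w$ has at least $n$ branches. As $n$ is arbitrary, this proves the theorem.

Let $N$ exceed the number of blocks of $w$, and put $W=\big(\prod_j(\tau-A_j)^n\big)^N$. For $1\le i\le n$, let
$$\mathcal N_i=W\,U_i\,\sigma^n,$$
where $U_i$ lists the $d$ letters $\tau-A_j$ with $j\ne i$ in increasing order of $j$.

Then $\mathcal N_i\not\models p$. Indeed, the block $\bigcirc^d\sigma$ needs a shift of at least $|W|$. By induction on $l$, the atom missing from the $l$th letter of $U_i$ must be matched after that letter. So $Z$ would have to occur after $U_i$.

It remains to show that each branch $r$ of $w$ fails in at most one $\mathcal N_i$. Delete the empty non-root blocks of $r$. The following instances satisfy $p$, and hence $r$, where $K$ is large and $1\le l<n$:
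$$\mathcal E=\emptyset^K\sigma\,\emptyset^K\{Z\},\qquad \mathcal E_0=\tau\,\emptyset^{d-1}\sigma,\qquad \mathcal E_l=\{A_1,\dots,A_l\}\{A_{l+1},\dots,A_n,Z\}\,\emptyset^{d-2}\sigma .$$
By $\mathcal E$, the root block of $r$ is empty, and each other block has a single timestamp and a set of atoms that is either $\{Z\}$ or a subset of $\sigma$. By $\mathcal E_0$, all timestamps are at most $d$. Call a block a *$\sigma$-block* or a *$Z$-block* if its set of atoms is $\sigma$ or $\{Z\}$, respectively.

In every $\mathcal N_i$, the blocks before the first $\sigma$-block (all blocks, if there is none) can be matched in $W$, using one of its $N$ rounds for each. Blocks without $Z$ can all be matched with shift $|W|+d$. So, if no $\sigma$-block precedes a $Z$-block, then $r$ holds in every $\mathcal N_i$.

Otherwise, call the blocks from the first $\sigma$-block to the last $Z$-block, inclusive, the *middle* of $r$. In $\mathcal E_0$, all middle blocks have shift $0$. So their timestamps are $0$ or $d$, and the $Z$-blocks have timestamp $0$. In each $\mathcal E_l$ with $l\ge1$, the middle blocks have shifts at most $1$, which has two consequences.

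- The first $\sigma$-block has timestamp at least $d-1\ge1$, hence exactly $d$.
- Consider the middle blocks with timestamp $0$ and atoms in $\sigma$. For every $l$, each of them lies within $\{A_1,\dots,A_l\}$ or within $\{A_{l+1},\dots,A_n\}$, and those of the first kind come first. So they are singletons $\{A_j(0)\}$ with non-decreasing indices $j$.

If every $j$ occurred among these singletons, we would have $r\preceq p$, contrary to $w\not\preceq p$. So some $j$ does not occur. For any $i\ne j$, the word $U_i$ contains the letter $\tau-A_j$. Give all middle blocks the position of this letter as their shift. Those with timestamp $0$ are contained in that letter, and those with timestamp $d$ land in $\sigma^n$. Match the earlier blocks in $W$ and the later ones with shift $|W|+d$. Thus $\mathcal N_i\models r$ for all $i\ne j$, as required. ∎
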